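\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Qq}{{\mathcal Q}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\Zz}{{\mathcal Z}}
\newcommand{\eps}{{\varepsilon}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Learning Lipschitz conditional probabilities]{Learning Lipschitz conditional probabilities with the residual method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper I give a short proof of L\^e's theorem that a Lipschitz regular conditional probability measure can be learned, uniformly in the input, by approximately minimizing a kernel mean embedding loss. The algorithm returns an approximate minimizer with the least integer Lipschitz bound. Its consistency follows from one compactness argument and Chebyshev's inequality. The proof does not use the Vapnik--Stefanyuk theorem, and it is valid for all compact metric spaces of inputs and labels.
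\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Conditional probability estimation with a kernel loss}
Suppose that labeled items $(x_1,y_1),\ldots,(x_n,y_n)$ are drawn independently from an unknown probability measure $\mu$ on $\Xx\times\Yy$. We wish to recover the law $\mu_{\Yy|\Xx}(x)$ of the label at every input $x$. A candidate $h\colon\Xx\to\Pp(\Yy)$ and the marginal $\mu_\Xx$ together determine a joint law $(\Gamma_h)_*\mu_\Xx$, and $h$ is a correct answer when
\begin{equation}\label{eq:graph}
(\Gamma_h)_*\mu_\Xx=\mu .
\end{equation}
L\^e \cite{Le23} takes as the loss of $h$ the distance between the kernel mean embeddings of the two sides of \eqref{eq:graph}. Her main theorem \cite[Theorem 6.5]{Le23} concerns compact Euclidean sets $\Xx,\Yy$, a marginal of full support, and a Lipschitz map $\mu_{\Yy|\Xx}$. It asserts that some approximate empirical risk minimizer over all Lipschitz maps converges to $\mu_{\Yy|\Xx}$ uniformly on $\Xx$, in outer probability. Our aim is an elementary proof of this theorem.

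\subsection{Previous works}\label{subs:previous}

1. Vapnik and Stefanyuk treated statistical estimation as a stochastic ill-posed problem, to be solved by adding a penalty to the empirical loss \cite{VS78}, \cite[Chapter 7]{Vapnik98}. L\^e proves an outer measure version of their theorem \cite[Theorem 6.1]{Le23} and applies it to \eqref{eq:graph}. Her penalty combines a sup-norm, the Lipschitz constant, and an operator norm of $(\Gamma_h)_*$. The argument includes the semicontinuity of this penalty, the compactness of its sublevel sets, an interpolation result, an estimate of the empirical operator, and a concentration inequality. It is outlined again in \cite{LMPT25}. A Hilbert space version of the method is applied to conditional expectations in \cite{Le26}. We know of no other proof of \cite[Theorem 6.5]{Le23}. From L\^e's proof we keep the idea of obtaining compactness from a Lipschitz bound.

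2. The residual method is a classical alternative to penalization: one minimizes the regularizer among the candidates that fit the data within a given tolerance. Grasmair, Haltmeier and Scherzer \cite{GHS11} give its history, a general convergence theorem, and an application to density estimation. For the related discrepancy principle in statistics, see \cite[Chapter 7]{Vapnik98} and \cite{Mildenberger11}. Our algorithm is an instance of this method. We also follow its usual pattern of proof, cf.\ \cite[Theorem 3.10]{GHS11}: the true solution meets the tolerance, so the output is at least as regular as the true solution. No theorem of these works is needed below.

\subsection{Main contributions}

1. A Short Proof: We prove \cite[Theorem 6.5]{Le23}, together with the uniform consistency in \cite[Corollary 6.15(1)]{Le23}, for one algorithm that does not depend on $\mu$ (Theorem \ref{thm:main}, Remark \ref{rem:compare}).

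2. Removal of the Operator Norm: We need no estimate of the empirical operator. This also closes a gap, since the operator norm in the penalty of \cite{Le23} can be infinite at a Lipschitz map (Example \ref{ex:norm}).

\subsection{Organization of this article}

Section \ref{sec:loss}: The Kernel Loss. We fix the notation and check the basic properties of the hypothesis space and of the loss.

Section \ref{sec:main}: Consistency. We define the algorithm, then state and prove the theorem.

Section \ref{sec:discuss}: Discussion. We explain where the proof saves work and what it leaves open.

\section{The kernel loss on Lipschitz Markov kernels}\label{sec:loss}

In this section we recall kernel mean embeddings on compact spaces (Lemma \ref{lem:weak}). We then establish the three properties of the learning model on which the proof rests (Lemma \ref{lem:model}).

\subsection{Notation, conventions, and preliminaries}\label{subs:not}

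\

$\bullet$ $\Xx$ and $\Yy$ are nonempty compact metric spaces, and $\Zz=\Xx\times\Yy$.

$\bullet$ For a compact metric space $T$, we write $\Pp(T)$ for the set of Borel probability measures on $T$ with the topology of weak convergence. The $\Xx$-marginal of $\lambda\in\Pp(\Zz)$ is $\lambda_\Xx$. A sample $S=(z_1,\ldots,z_n)\in\Zz^n$ has the empirical measure $\mu_S=\frac1n\sum_i\delta_{z_i}$. The outer measure of $\mu^n$ is $(\mu^n)^*$.

$\bullet$ We use three textbook facts about compact metric spaces.
\begin{itemize}
\item[(F1)] $\Pp(T)$ is compact and metrizable \cite[Theorem II.6.4]{Parthasarathy67}.
\item[(F2)] If $\nu_j\to\nu$ in $\Pp(T)$ and $\nu_j'\to\nu'$ in $\Pp(T')$, then $\nu_j\otimes\nu_j'\to\nu\otimes\nu'$ in $\Pp(T\times T')$ \cite[Theorem 2.8]{Billingsley99}.
\item[(F3)] (Arzel\`a--Ascoli) Every sequence of $k$-Lipschitz maps $T\to T'$ has a subsequence that converges uniformly to a $k$-Lipschitz map.
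\end{itemize}

$\bullet$ Let $K$ be a continuous positive definite symmetric kernel on $T$, with reproducing kernel Hilbert space $H(K)$. The map $t\mapsto K_t=K(t,\cdot)$ is continuous, because $\|K_s-K_t\|^2=K(s,s)-2K(s,t)+K(t,t)$. The \emph{kernel mean embedding} of $\nu\in\Pp(T)$ is $\int K_t\,d\nu(t)\in H(K)$. Its inner product with $\varphi\in H(K)$ is $\int\varphi\,d\nu$. The kernel is \emph{characteristic} if this embedding is injective on $\Pp(T)$.

$\bullet$ We fix continuous characteristic kernels $K_1$ on $\Zz$ and $K_2$ on $\Yy$, and identify probability measures with their embeddings. The norms of $H(K_1)$ and $H(K_2)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. We put $\kappa=\max_z\sqrt{K_1(z,z)}$, so that $\|\lambda\|_1\le\kappa$ for all $\lambda\in\Pp(\Zz)$.

\smallskip

The following lemma is well known, cf.\ \cite[Theorem 3.2]{Sriperumbudur16}.

\begin{lemma}\label{lem:weak}
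(1) If $u$ is a continuous map from a compact metric space $T$ to a real Hilbert space, then $\nu\mapsto\int u\,d\nu$ is norm continuous on $\Pp(T)$.

(2) The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ metrize $\Pp(\Zz)$ and $\Pp(\Yy)$. For these metrics the map $\Xx\times\Pp(\Yy)\to\Pp(\Zz)$, $(x,\nu)\mapsto\delta_x\otimes\nu$, is uniformly continuous.
\end{lemma}

\begin{proof}
(1) Let $\nu_j\to\nu$. The squared norm of $\int u\,d\nu_j-\int u\,d\nu$ is the integral of the continuous function $\langle u(s),u(t)\rangle$ against
$$\nu_j\otimes\nu_j-\nu_j\otimes\nu-\nu\otimes\nu_j+\nu\otimes\nu .$$
It tends to zero by (F2).

(2) By (1) and (F1), each embedding is a continuous injection of a compact space, hence a homeomorphism onto its image. The map $(x,\nu)\mapsto\delta_x\otimes\nu$ is continuous by (F2), and its domain is compact.
\end{proof}

\subsection{The learning model and its properties}\label{subs:model}

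For $k\in\N^+$ let $\Hh_k$ be the set of $k$-Lipschitz maps $h\colon\Xx\to(\Pp(\Yy),\|\cdot\|_2)$. The hypothesis space is $\Hh=\bigcup_k\Hh_k$. As in \cite{Le23}, we put $\Gamma_h(x)=\delta_x\otimes h(x)$ and give $\Hh$ the metric
$$d_M(h,g)=\sup_{x\in\Xx}\big(\|h(x)-g(x)\|_2+\|\Gamma_h(x)-\Gamma_g(x)\|_1\big).$$
By Lemma \ref{lem:weak}(2), the maps $h$ and $\Gamma_h$ are continuous, both in norm and for weak convergence. In particular they are Markov kernels. For $\lambda\in\Pp(\Zz)$, the probability measure $(\Gamma_h)_*\lambda_\Xx$ gives a Borel rectangle $U\times V$ the mass $\int_U h(x)(V)\,d\lambda_\Xx(x)$. The loss is
$$R(h,\lambda)=\|(\Gamma_h)_*\lambda_\Xx-\lambda\|_1 .$$
Since $K_1$ is characteristic, $R(h,\lambda)=0$ exactly when $h$ is a regular conditional probability measure for $\lambda$. Moreover,
\begin{equation}\label{eq:R}
R(h,\lambda)=\Big\|\int_\Zz u_h\,d\lambda\Big\|_1,\qquad\text{where } u_h(x,y)=\Gamma_h(x)-\delta_{(x,y)} .
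\end{equation}
Indeed, $\int u_h\,d\lambda$ and $(\Gamma_h)_*\lambda_\Xx-\lambda$ have the same inner product with each $\varphi\in H(K_1)$, namely $\iint\varphi(x,y)\,h(x)(dy)\,d\lambda_\Xx(x)-\int\varphi\,d\lambda$.

\begin{lemma}\label{lem:model}
(1) Each $(\Hh_k,d_M)$ is compact.

(2) $|R(h,\lambda)-R(g,\lambda)|\le d_M(h,g)$, and $R$ is continuous on $\Hh\times\Pp(\Zz)$.

(3) If $\supp\mu_\Xx=\Xx$ and $h,g\in\Hh$ satisfy $R(h,\mu)=R(g,\mu)=0$, then $h=g$.
\end{lemma}

\begin{proof}
(1) By (F3), a sequence in $\Hh_k$ has a subsequence $h_j$ that converges uniformly to some $h\in\Hh_k$. By Lemma \ref{lem:weak}(2), $\Gamma_{h_j}\to\Gamma_h$ uniformly as well.

(2) The inequality follows from \eqref{eq:R}, since $\|u_h(z)-u_g(z)\|_1\le d_M(h,g)$ for all $z$. For fixed $h$, the function $R(h,\cdot)$ is continuous by Lemma \ref{lem:weak}(1). These two facts give joint continuity.

(3) Let $\psi\colon\Yy\to\R$ be continuous, and define the continuous function $v(x)=\int\psi\,dh(x)-\int\psi\,dg(x)$. Integrate $v(x)\psi(y)$ against the equal measures $(\Gamma_h)_*\mu_\Xx$ and $(\Gamma_g)_*\mu_\Xx$, and subtract. This gives $\int v^2\,d\mu_\Xx=0$, so $v=0$ on $\supp\mu_\Xx=\Xx$. As $\psi$ was arbitrary, $h=g$.
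\end{proof}

Let $\Pp_{Lip}$ be the set of all $\mu\in\Pp(\Zz)$ that satisfy $\supp\mu_\Xx=\Xx$ and have a regular conditional probability measure in $\Hh$. By Lemma \ref{lem:model}(3) this element of $\Hh$ is unique. We denote it by $\mu_{\Yy|\Xx}$.

\section{Consistency of the residual method}\label{sec:main}

In Subsection \ref{subs:state} we state the theorem and compare it with the formulation in \cite{Le23}. Subsection \ref{subs:proof} contains the proof, and Subsection \ref{subs:examples} two examples which the proof does not use.

\subsection{Statement of the result}\label{subs:state}

Fix a nonincreasing sequence $C=(c_n)$ of positive numbers with $c_n\to0$ and $nc_n^2\to\infty$, for instance $c_n=n^{-1/4}$. Call $h\in\Hh$ \emph{admissible} for $S\in\Zz^n$ if
\begin{equation}\label{eq:adm}
R(h,\mu_S)\le\inf_{g\in\Hh}R(g,\mu_S)+c_n .
\end{equation}
Admissible maps exist because $c_n>0$. In the terminology of \cite[Definition 3.11]{Le23}, a \emph{$C$-ERM algorithm} is a map $A\colon\bigcup_n\Zz^n\to\Hh$ such that $A(S)$ is admissible for every $S$.

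\begin{definition}\label{def:alg}
Given $S$, let $k$ be the least positive integer such that $\Hh_k$ contains a map admissible for $S$. Let $A(S)$ be any such map in $\Hh_k$.
\end{definition}

By construction, $A$ is a $C$-ERM algorithm.

\begin{theorem}[cf.\ {\cite[Theorem 6.5, Corollary 6.15(1)]{Le23}}]\label{thm:main}
\

(1) For every $\mu\in\Pp_{Lip}$ and all $\eps,\delta>0$ there is an $N$ such that
\begin{equation}\label{eq:main}
(\mu^n)^*\{S\in\Zz^n:\ d_M(A(S),\mu_{\Yy|\Xx})>\eps\}\le\delta\qquad\text{for all } n\ge N .
\end{equation}
The same bound holds with the estimation error $R(A(S),\mu)-\inf_{h\in\Hh}R(h,\mu)$ in place of $d_M(A(S),\mu_{\Yy|\Xx})$. Thus $A$ is consistent.

(2) Let $\Qq\subset\Pp_{Lip}$ be compact, and suppose that there is an $\ell\in\N^+$ with $\mu_{\Yy|\Xx}\in\Hh_\ell$ for all $\mu\in\Qq$. Then one $N$ serves all $\mu\in\Qq$.
\end{theorem}

\begin{remark}\label{rem:compare}
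In \cite[Theorem 6.5]{Le23}, $\Xx$ and $\Yy$ are compact Euclidean sets. The kernels $K_1$ and $K_2$ are restrictions of one continuous kernel on the ambient space, whose mean embedding is injective on finite signed measures. Such restrictions are continuous and characteristic. Our $\Hh$, $R$ and $\Pp_{Lip}$ are then the hypothesis space, the loss $R^{K_1}$ and the statistical model of that theorem, and the metric $d_M$ is the same. Hence part (1) contains that theorem. The assumption in part (2) is condition (L) of \cite[Corollary 6.15]{Le23}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{subs:proof}

Since $R(\mu_{\Yy|\Xx},\mu)=0$, Lemma \ref{lem:model}(2) bounds the estimation error by $d_M(A(S),\mu_{\Yy|\Xx})$. Also, part (1) is the case $\Qq=\{\mu\}$ of part (2). So we fix $\Qq$, $\ell$, $\eps$, $\delta$ and prove \eqref{eq:main} with one $N$ for all $\mu\in\Qq$.

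\smallskip

\emph{Step 1: Compactness.} By Lemma \ref{lem:model}(1, 2), the function
$$\Phi(h,g,\lambda,\mu)=R(h,\lambda)+R(g,\mu)+\|\lambda-\mu\|_1$$
is continuous on the compact space $\Hh_\ell\times\Hh_\ell\times\Pp(\Zz)\times\Qq$. Where it vanishes we have $\lambda=\mu$, and then $h=g$ by Lemma \ref{lem:model}(3). Hence $\Phi$ has a lower bound $\eta>0$ on the closed subset where $d_M(h,g)\ge\eps$. In other words, on this space
\begin{equation}\label{eq:gap}
\Phi(h,g,\lambda,\mu)<\eta\quad\Longrightarrow\quad d_M(h,g)<\eps .
\end{equation}
Choose $N$ so that $3c_n<\eta$ and $8\kappa^2/(nc_n^2)\le\delta$ for all $n\ge N$.

\smallskip

\emph{Step 2: Chebyshev's inequality.} Let $n\ge N$, $\mu\in\Qq$ and $f=\mu_{\Yy|\Xx}$. For $S=(z_1,\ldots,z_n)$ we have, using \eqref{eq:R},
$$R(f,\mu_S)=\Big\|\frac1n\sum_{i=1}^n u_f(z_i)\Big\|_1,\qquad
\|\mu_S-\mu\|_1=\Big\|\frac1n\sum_{i=1}^n(\delta_{z_i}-\mu)\Big\|_1 .$$
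Under $\mu^n$, the terms of each sum are independent and have norm at most $2\kappa$. They have mean zero; for the first sum this is the equality $R(f,\mu)=0$. So the mixed terms in each squared norm have expectation zero, and both quantities have second moment at most $4\kappa^2/n$. By Chebyshev's inequality, the closed set
$$G=\{S\in\Zz^n:\ R(f,\mu_S)\le c_n\ \text{ and }\ \|\mu_S-\mu\|_1\le c_n\}$$
satisfies $\mu^n(\Zz^n\setminus G)\le 8\kappa^2/(nc_n^2)\le\delta$.

\smallskip

\emph{Step 3: Comparison with $f$.} Let $S\in G$. Since $R\ge0$, the map $f\in\Hh_\ell$ is admissible for $S$. Therefore $A(S)\in\Hh_\ell$ by Definition \ref{def:alg}. By \eqref{eq:adm},
\begin{equation}\label{eq:2c}
R(A(S),\mu_S)\le R(f,\mu_S)+c_n\le 2c_n .
\end{equation}
Thus $\Phi(A(S),f,\mu_S,\mu)\le 2c_n+0+c_n<\eta$, and \eqref{eq:gap} yields $d_M(A(S),f)<\eps$. The set in \eqref{eq:main} is therefore contained in the Borel set $\Zz^n\setminus G$, whose measure is at most $\delta$. \qed

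\subsection{Two examples}\label{subs:examples}

Let $\Xx=[-1,1]$ and $\Yy=\{0,1\}$. We use the restrictions of the Gaussian kernel $\exp(-|z-z'|^2)$ on $\R^2$, which is allowed in \cite{Le23}.

\begin{example}\label{ex:nonuniform}
No algorithm satisfies \eqref{eq:main} with $N$ independent of $\mu\in\Pp_{Lip}$. To see this, let $\mu_0$ and $\mu_r$, $0<r<1$, have the uniform marginal on $\Xx$. Let the label $1$ have conditional probability $0$ under $\mu_0$, and $\max(1-|x|/r,0)$ under $\mu_r$. The two conditional probability measures are at $d_M$-distance at least $\|\delta_0-\delta_1\|_2$. If $2\eps$ is smaller than this number, the sets in \eqref{eq:main} for $\mu_0$ and $\mu_r$ cover $\Zz^n$. But $\mu_0^n$ and $\mu_r^n$ differ by at most $nr$ on each Borel set. So the two outer probabilities add up to at least $1-nr$, and $r$ is arbitrary.
\end{example}

\begin{example}\label{ex:norm}
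Let $\|\cdot\|_3$ be the kernel norm of signed measures on $\Xx$. The penalty in the proof of \cite[Theorem 6.5]{Le23} contains the term
\begin{equation}\label{eq:opnorm}
\sup_{\nu\ne\nu'\in\Pp(\Xx)}\frac{\|(\Gamma_f)_*(\nu-\nu')\|_1}{\|\nu-\nu'\|_3},
\end{equation}
whose finiteness is inferred there from the continuity of $(\Gamma_f)_*$ on $\Pp(\Xx)$. Take the Lipschitz map $f(x)=(1-|x|)\delta_0+|x|\delta_1$, and let $\nu_t=\frac12(\delta_t+\delta_{-t})$. As $t\downarrow0$,
$$\|\nu_t-\delta_0\|_3^2=\tfrac32+\tfrac12e^{-4t^2}-2e^{-t^2}=3t^4+O(t^6).$$
On the other hand,
$$(\Gamma_f)_*(\nu_t-\delta_0)=(\nu_t-\delta_0)\otimes\delta_0+t\,\nu_t\otimes(\delta_1-\delta_0).$$
The first summand has norm $O(t^2)$, and the norm of the second is asymptotic to $t\sqrt{2-2/e}$. Hence \eqref{eq:opnorm} is infinite. The argument in \cite{Le23} needs a finite penalty at the true solution, so as written it does not cover this $f$. Theorem \ref{thm:main} does.
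\end{example}

\section{Discussion of results}\label{sec:discuss}

(1) Two observations shorten the proof. First, selecting among the admissible maps makes the $C$-ERM property automatic, and it bounds the Lipschitz constant of the output without any calculation. Second, the empirical loss has to be estimated quantitatively at only one hypothesis, namely $\mu_{\Yy|\Xx}$, where it is the norm of a centered i.i.d.\ average. For all other hypotheses, continuity on a compact set is enough.

(2) L\^e suggests relaxing the full support condition \cite[Section 7]{Le23}. For convergence of the loss it can be dropped. Step 2 and the derivation of \eqref{eq:2c} apply to every $\mu$ that has a regular conditional probability measure $f\in\Hh_\ell$. Let $\omega_\ell$ be a modulus of continuity of $R$ on the compact space $\Hh_\ell\times\Pp(\Zz)$. Then $R(A(S),\mu)\le2c_n+\omega_\ell(c_n)$ for $S\in G$. So the loss tends to zero in outer probability, uniformly over all such $\mu$.

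(3) The number $\eta$ comes from compactness, so the proof gives no rate of convergence in $d_M$. Neither does \cite[Theorem 6.5]{Le23}. We have not considered the cost of computing $A$, or the separate assertion \cite[Corollary 6.15(2)]{Le23} on classes of deterministic predictors.

\begin{thebibliography}{99}

\bibitem{Billingsley99} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.

\bibitem{GHS11} M. Grasmair, M. Haltmeier and O. Scherzer, The residual method for regularizing ill-posed problems, Appl. Math. Comput. 218 (2011), 2693--2710, arXiv:0905.1187.

\bibitem{Le23} H. V. L\^e, Supervised learning with probabilistic morphisms and kernel mean embeddings, arXiv:2305.06348. Numbering refers to the version dated April 29, 2025.

\bibitem{Le26} H. V. L\^e, Estimating conditional expectation, arXiv:2608.09561.

\bibitem{LMPT25} H. V. L\^e, H. Q. Minh, F. Protin and W. Tuschmann, Categorical and geometric methods in statistical, manifold, and machine learning, arXiv:2505.03862.

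\bibitem{Mildenberger11} T. Mildenberger, The discrepancy principle for choosing bandwidths in kernel density estimation, arXiv:1104.2190.

\bibitem{Parthasarathy67} K. R. Parthasarathy, \emph{Probability Measures on Metric Spaces}, Academic Press, 1967.

\bibitem{Sriperumbudur16} B. Sriperumbudur, On the optimal estimation of probability measures in weak and strong topologies, Bernoulli 22 (2016), 1839--1893.

\bibitem{Vapnik98} V. N. Vapnik, \emph{Statistical Learning Theory}, Wiley, 1998.

\bibitem{VS78} V. N. Vapnik and A. R. Stefanyuk, Nonparametric methods for restoring the probability densities, Avtomat. i Telemekh. (1978), no. 8, 38--52.

\end{thebibliography}

\end{document}
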